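\documentclass{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\rmp}{\rho^{(t)}_{\mathrm{MP}}}

\begin{document}
\centerline{\LARGE A short derivation of the limiting spectrum in a}
\vskip .15cm
\centerline{\LARGE random matrix model of stressed soft spheres}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\vskip 1cm \centerline{\textbf{Abstract}}
\vskip .4cm

We give a short proof of Pernici's result on Parisi's random block matrix
model with applied stress. The contact directions are independent and uniform
on the sphere in $d$ dimensions, the stress per contact is $c/d$, and the
contact graph is an Erd\H{o}s-R\'enyi graph or any regular graph, with degree
parameter $Z$. When $d\to\infty$ and $Z/d\to t>0$, the spectral distribution
and all its moments converge to those of the Marchenko-Pastur distribution
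translated by $ct$, uniformly in the number of spheres. The core of the proof
is a pair of linear inequalities between two average errors. It needs no
enumeration of walks, no tree approximation and no martingale estimate.

\vskip 0.3cm
Physics Subject Headings:

Physical systems: Amorphous materials, Random graphs

Techniques: Random matrix theory

\section{Introduction}

Near the jamming point, packings of soft spheres have many more low frequency
modes than an ordinary solid \cite{ohern}. The forces carried by the contacts
move these modes, downwards under compression and upwards under tension
\cite{alex}.

In \cite{pari} Parisi modeled the Hessian of an unstressed packing by a
Laplacian block matrix on a random regular graph of degree $Z$, with
independent random contact directions in $d$ dimensions. A cavity computation
for $d\to\infty$, at fixed $t=Z/d$, led to a spectrum of Marchenko-Pastur type
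\cite{marcpas}.

For Erd\H{o}s-R\'enyi graphs this limit was conjectured in \cite{cic1} and
proved in \cite{pc}. That proof reduces the moments to walks on trees, discards
the crossing walks, and sums the others using primitive walks and Narayana
polynomials. It is carried over to random regular graphs in \cite{pern2}.

In \cite{dkl} Dembczak-Ko{\l}odziejczyk and Lytova gave a resolvent proof of
weak convergence in probability, for unstressed Erd\H{o}s-R\'enyi graphs and a
wider class of directions. They bound the variances of the global and local
traces of the resolvent with martingales. They then derive one equation for
the averaged global trace and another for the averaged local traces, compare
the two, and identify the limit by compactness and a uniqueness lemma.

In \cite{pern} Pernici added a stress $c/d$ to each contact. Following its
insertions in the walks of \cite{pc}, he showed that the limiting distribution
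is translated by $ct$.

In this letter we prove the result of \cite{pern} directly, the case $c=0$
included. The closest earlier argument is the one in \cite{dkl}. Like it, we
use the classical device of removing a rank-one term and averaging a quadratic
form \cite{marcpas,yas}, and a contraction far from the spectrum. The
simplification is that we fix the graph and compare the \emph{random} local
traces, in mean absolute value, with the Marchenko-Pastur value itself. A single
contraction then shows that they do not fluctuate, that they do not depend on
the site, and that they have the right limit, so the separate arguments for
these three facts disappear. The graph enters this estimate through one number,
which also controls the stress term. Both graph ensembles are therefore
treated together.

Section 2 contains the model, the precise statement and the proof. In
subsections 2.1 and 2.2 we recover the consequences drawn in \cite{pern} for
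compressed and for stretched networks.

\section{The random block matrix model in the infinite dimensional limit}

Take a simple graph on $N$ vertices. Write $j\sim i$ for adjacent vertices,
$Z_i$ for the degrees, and $\Delta$ for the $N\times N$ Laplacian:
$\Delta_{ii}=Z_i$, $\Delta_{ij}=-1$ if $j\sim i$, and the other entries vanish.
Each edge carries a uniformly distributed unit vector
$n_{ij}=-n_{ji}\in\mathbb{R}^d$. These vectors are independent of each other
and of the graph. The Hessian $L$ of \cite{pern} has the $d\times d$ blocks
\begin{equation}
L_{ii}=\sum_{j\sim i}X_{ij},\qquad L_{ij}=-X_{ij}\quad(j\sim i),\qquad
X_{ij}=\Big(1-\frac cd\Big)n_{ij}n_{ij}^T+\frac cd\,I_d ,
\end{equation}
and its other blocks are zero. Let $K$ be this matrix for $c=0$.

We denote by $\tr$ the trace of a block, by $\Tr$ the full trace, and put
$\tau=\frac1{Nd}\Tr$. The operator and Hilbert-Schmidt norms are $\|\cdot\|$
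and $\|\cdot\|_2$. The full average is $\langle\cdot\rangle$, and
$\langle\cdot\rangle_n$ is the average over the directions at fixed graph.

With $a_\pm=(\sqrt t\pm\sqrt2)^2$, the Marchenko-Pastur distribution is
\begin{equation}
\rmp(\lambda)=\Big(1-\frac t2\Big)_+\delta(\lambda)
+\frac{\sqrt{(a_+-\lambda)(\lambda-a_-)}}{4\pi\lambda}\,
\mathbf 1_{[a_-,a_+]}(\lambda).
\end{equation}
Its Stieltjes transform $r(z)=\int\rmp(\lambda)\,d\lambda/(z-\lambda)$ obeys the
classical equation $2zr^2+(t-2-z)r+1=0$ \cite{marcpas}. Setting $z=-1/x$ with
$x>0$, this reads
\begin{equation}
1-m=\frac{xtm}{1+2xm},\qquad\text{where}\quad
m=\int\frac{\rmp(\lambda)\,d\lambda}{1+x\lambda}\in(0,1].
\label{mp}
\end{equation}

We shall prove the following statement.

\medskip
{\itshape
Fix $t>0$ and $c\in\mathbb{R}$. Let $d\to\infty$ with $Z/d\to t$, and let
$N\ge Z$ depend on $d$ in any way. Suppose that the graph is either an
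Erd\H{o}s-R\'enyi graph with edge probability $Z/N$, or a $Z$-regular graph,
random or not. Then, for every continuous function $\phi$ of at most polynomial
growth,
\begin{equation}
\Big\langle\Big|\,\tau\,\phi(L)
-\int\phi(\lambda+ct)\,\rmp(\lambda)\,d\lambda\,\Big|\Big\rangle
\longrightarrow0 .
\label{main}
\end{equation}
}

Since $N(d)$ is arbitrary, the convergence is uniform in $N$. It therefore
includes the order of limits used in \cite{pern}, where $N\to\infty$ comes
first. The choice $\phi(\lambda)=\lambda^k$ gives the moments.

The number that describes the graph is $\eta\ge0$, defined by
\begin{equation}
\eta^2=\frac1N\Big\|\frac\Delta d-tI_N\Big\|_2^2
=\frac1N\sum_i\Big[\Big(\frac{Z_i}d-t\Big)^2+\frac{Z_i}{d^2}\Big];
\qquad\text{put}\quad\varepsilon=\eta+\frac{t+\eta}{\sqrt d}.
\end{equation}
In both ensembles $\langle Z_i\rangle\le Z$ and
$\langle(Z_i-Z)^2\rangle\le Z+1$. Hence $\langle\eta^2\rangle\to0$ and
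$\langle\varepsilon\rangle\to0$. By the Cauchy-Schwarz inequality,
\begin{equation}
\frac1N\sum_i\Big|\frac{Z_i}d-t\Big|\le\eta,\qquad
\frac1{Nd}\sum_iZ_i\le t+\eta .
\label{deg}
\end{equation}

\paragraph{Two inequalities for the unstressed matrix.}
Fix the graph and a number $0<x<1/t$. Define
\[
G=(I+xK)^{-1},\qquad g_{ij}=\frac1d\tr G_{ij},\qquad h=g-mI_N .
\]
The matrix $g$ is the average of $d$ principal submatrices of $G$, so
$0\le g\le I_N$. Thus $\|h\|\le1$ and $\|h\|_2\le\sqrt N$.

For an edge $\{i,j\}$, let $y\in\mathbb{R}^{Nd}$ have the blocks $n_{ij}$ at
$i$, $n_{ji}$ at $j$, and zero elsewhere. Then $K$ is the sum of $yy^T$ over the
edges. Let $G'=(I+xK-xyy^T)^{-1}$ be the resolvent with this edge removed; it
is independent of $n_{ij}$, and $0\le G\le G'\le I$. Put
\[
q_{ij}=n_{ij}^T(G'y)_i=n_{ij}^T(G'_{ii}-G'_{ij})\,n_{ij},
\qquad\text{so that}\quad q_{ij}+q_{ji}=y^TG'y\ge0 .
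\]
We bound each of the two errors
\[
u=\frac1N\sum_i\langle|h_{ii}|\rangle_n,\qquad
v=\frac1{Nd}\sum_i\sum_{j\sim i}\langle|q_{ij}-m|\rangle_n
\]
in terms of the other.

To bound $v$, recall that for a uniform unit vector $n$ and a fixed symmetric
matrix $S$, the form $n^TSn$ has mean $\tr S/d$ and second moment
$[(\tr S)^2+2\tr S^2]/[d(d+2)]$. Its variance is thus at most $2\|S\|^2/d$.
Apply this to the symmetric part of $G'_{ii}-G'_{ij}$, which has norm at most
$2$. Since $G'-G$ has rank one and norm at most $1$, replacing $G'$ by $G$
changes the trace of any block by at most $1$. Therefore
\[
\langle|q_{ij}-(g_{ii}-g_{ij})|\rangle_n\le\sqrt{\frac8d}+\frac2d
\le\frac5{\sqrt d}.
\]
Now $g_{ii}-g_{ij}-m=h_{ii}-h_{ij}$, and by the Cauchy-Schwarz inequality
\[
\frac1d\sum_i\sum_{j\sim i}\big(|h_{ii}|+|h_{ij}|\big)
=\sum_{i,j}\frac{|\Delta_{ij}|}d\,|h_{ij}|
\le t\sum_i|h_{ii}|+\Big\|\frac\Delta d-tI_N\Big\|_2\|h\|_2 .
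\]
The last term is at most $N\eta$. Together with Eq.~(\ref{deg}), these bounds
give
\begin{equation}
v\le tu+5\varepsilon .
\label{first}
\end{equation}

To bound $u$, take the trace of the block $(i,i)$ in
$I-G=x\sum_{\rm edges}(Gy)y^T$, and use the rank-one identity
$Gy=G'y/(1+x\,y^TG'y)$. The result is the exact equation
\begin{equation}
1-g_{ii}=\frac xd\sum_{j\sim i}F(q_{ij},q_{ji}),\qquad
F(p,q)=\frac p{1+x(p+q)} .
\label{exact}
\end{equation}
Eq.~(\ref{mp}) has the same form, namely $1-m=xtF(m,m)$. Subtracting,
\[
h_{ii}=x\Big(t-\frac{Z_i}d\Big)F(m,m)
-\frac xd\sum_{j\sim i}\big[F(q_{ij},q_{ji})-F(m,m)\big].
\]
Here $0\le F(m,m)\le1$, and with $\theta=xm/(1+2xm)\in[0,1]$ one has
\[
F(p,q)-F(m,m)=\frac{(1-\theta)(p-m)-\theta(q-m)}{1+x(p+q)} .
\]
For $(p,q)=(q_{ij},q_{ji})$ the denominator is at least $1$. Take absolute
values and sum over $i$. Every edge occurs in both orientations, so each
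$|q_{ij}-m|$ receives the total weight $(1-\theta)+\theta=1$. Using
Eq.~(\ref{deg}) we obtain
\begin{equation}
u\le x(v+\eta).
\label{second}
\end{equation}

Eqs.~(\ref{first}) and (\ref{second}) give $u\le xtu+6x\varepsilon$. Since
$\tau G-m=\frac1N\sum_ih_{ii}$, it follows that on every graph
\begin{equation}
\big\langle\big|\tau(I+xK)^{-1}-m\big|\big\rangle_n\le u
\le\frac{6x\varepsilon}{1-xt},\qquad 0<x<\frac1t .
\label{key}
\end{equation}

Averaged over the graph, the right hand side tends to zero. This determines
the spectrum of $K$, by a standard argument. The functions
$f_x(\lambda)=(1+x\lambda)^{-1}$, $0\le x<1/t$, contain the constant $1$ and
separate the points of $[0,\infty]$. Their uniformly closed span is an algebra,
because $(x-x')f_xf_{x'}=xf_x-x'f_{x'}$ and squares are limits of such
products. By the Stone-Weierstrass theorem it is all of $C[0,\infty]$. Hence
Eq.~(\ref{main}) holds with $K+ctI$ in place of $L$, for every continuous
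$\phi$ with compact support.

\paragraph{The applied stress.}
By the definition of the model,
\[
L-(K+ctI)=c\Big(\frac\Delta d-tI_N\Big)\otimes I_d-\frac cd\,K .
\]
Each block satisfies $\|K_{ij}\|_2\le|\Delta_{ij}|$, so
$\|K\|_2\le\|\Delta\|_2\le d\sqrt N(t+\eta)$. Consequently
\begin{equation}
\frac1{\sqrt{Nd}}\,\|L-(K+ctI)\|_2\le|c|\,\varepsilon .
\label{stress}
\end{equation}
The Hoffman-Wielandt inequality \cite{hw} states that the ordered eigenvalues
of two symmetric matrices obey
$\sum_k(\lambda_k(A)-\lambda_k(B))^2\le\|A-B\|_2^2$. For $\phi$ with Lipschitz
constant $\ell$ it gives
$|\tau\phi(L)-\tau\phi(K+ctI)|\le\ell\,|c|\,\varepsilon$. This proves
Eq.~(\ref{main}) for Lipschitz $\phi$ with compact support, which is enough for
weak convergence in probability.

\paragraph{The moments.}
To allow unbounded $\phi$ we only need a bound on the tails. Let
$|X_{ij}|=(X_{ij}^2)^{1/2}$, and let $Y$ be block diagonal with
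$Y_{ii}=2\sum_{j\sim i}|X_{ij}|$. Then $\pm L\le Y$, since
\[
|w^TLw|\le\sum_{\rm edges}(w_i-w_j)^T|X_{ij}|(w_i-w_j)\le w^TYw .
\]
By rotation invariance $\langle e^{2|X_{ij}|}\rangle_n=\kappa I_d$, with
$\kappa=\frac1de^2+(1-\frac1d)e^{2|c|/d}=1+O(1/d)$. As in \cite{aw}, apply the
Golden-Thompson inequality $\tr e^{A+B}\le\tr(e^Ae^B)$ for symmetric $A,B$
\cite{gt} to one edge at a time. It yields
$\langle\tr e^{Y_{ii}}\rangle_n\le d\kappa^{Z_i}$. The degree $Z_i$ is either
binomial with mean at most $Z$, or equal to $Z$, so
\begin{equation}
\langle\tau\cosh L\rangle\le\langle\tau e^Y\rangle
\le\frac1N\sum_i\langle\kappa^{Z_i}\rangle\le e^{(\kappa-1)Z}=O(1).
\end{equation}
Given a continuous $\phi$ of at most polynomial growth and $\gamma>0$, choose a
Lipschitz $\psi$ with compact support such that $|\phi-\psi|\le\gamma\cosh$ on
$\mathbb{R}$. Replacing $\phi$ by $\psi$ changes the left hand side of
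Eq.~(\ref{main}) by $O(\gamma)$. Letting $d\to\infty$ and then $\gamma\to0$
completes the proof of Eq.~(\ref{main}).

\medskip
The limiting spectral distribution is therefore
\begin{equation}
\rho^{(c,t)}(\lambda)=\rmp(\lambda-ct).
\label{dens}
\end{equation}
It consists of a band $[a_-+ct,\,a_++ct]$ and, if $t<2$, an atom of weight
$1-t/2$ at $ct$.

\subsection{Compressed soft spheres}

Compression corresponds to $c=-R^2$ with $R>0$. For $t<2$ the atom lies on the
negative axis, and for $t=2$ so does the lower edge of the band. The
distribution (\ref{dens}) is thus supported in $[0,\infty)$ exactly when
\begin{equation}
t>2\qquad\text{and}\qquad R\le1-\sqrt{2/t},
\end{equation}
which is the stability region of \cite{pern}. There is no atom at zero, so by
Eq.~(\ref{main}) the fraction of negative eigenvalues of $L$ converges in
probability. Its limit is zero in this region and positive outside it. This
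concerns the fraction only; Eq.~(\ref{main}) does not exclude a vanishing
proportion of unstable modes.

\subsection{Stretched springs}

Tension corresponds to $c=R^2$ with $R>0$. Every $X_{ij}$ is then positive
definite, so $L\ge0$ for any connectivity. In terms of the frequency
$\omega=\sqrt\lambda$, the band in Eq.~(\ref{dens}) has the density of states
\begin{equation}
D(\omega)=\frac{\omega\sqrt{(a_++R^2t-\omega^2)(\omega^2-R^2t-a_-)}}
{2\pi(\omega^2-R^2t)},\qquad a_-<\omega^2-R^2t<a_+ .
\end{equation}
For $t<2$ there is in addition the peak $(1-t/2)\,\delta(\omega-R\sqrt t)$
found in \cite{pern}.

\section{Conclusion}

The translated Marchenko-Pastur law of \cite{pern} follows from the two
inequalities (\ref{first}) and (\ref{second}) and the norm bound
(\ref{stress}); a tail estimate adds the convergence of the moments.

Apart from that tail estimate, the only property of the graph ensemble that we
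used is $\langle\eta\rangle\to0$. For bounded continuous $\phi$,
Eq.~(\ref{main}) therefore holds on any sequence of simple graphs with this
property, however many short loops they have, provided the directions remain
uniform and independent of each other and of the graph.

\end{document}
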